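# List-decodable regression in polynomial time when oblivious outliers replace the signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with Gaussian design against an adversary who, without seeing the design, gives every observation its own parameter vector and its own noise level. The only promise is that an $\alpha$ fraction of the observations follow a common vector $\beta^*\in\mathbb R^d$ up to error $\sigma$. The model contains mixtures of linear regressions with arbitrarily many components. General list-decodable regression requires time $d^{\mathrm{poly}(1/\alpha)}$ in the statistical query model, and known algorithms for mixtures pay for the number of components.

We give an algorithm that runs in time $\mathrm{poly}(d,1/\alpha)$ and uses $d/\alpha^2+\mathrm{poly}(1/\alpha)$ observations, up to logarithmic factors. It returns at most $2/\alpha$ vectors, one of which is within $O(\sigma)$ of $\beta^*$. The list size and the error are optimal up to absolute constants, and $\sigma$ need not be known.

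We also show that these outliers cannot be combined with the additive oblivious outliers of d'Orsi, Novikov and Steurer. Each kind is tractable alone, but adding one percent of ours to their model makes it exponentially hard for statistical query algorithms.

## 1 Introduction

In linear regression one sees $n$ pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with $y_i\approx\langle x_i,\beta^*\rangle$ and wants to estimate $\beta^*$. Suppose this relation holds for only a small fraction $\alpha$ of the pairs. The difficulty of the problem then depends on how the other pairs are produced.

If they come from an adversary who sees the data, one can only hope for a short list of candidates [BBV08, CSV17]. For Gaussian design, such a list can be found in time $d^{\mathrm{poly}(1/\alpha)}$ [KKK19, RY20]. A dependence of this form is necessary for statistical query algorithms [DKPPS21]. The same paper shows that if the inliers have noise level $\sigma$, lists of size $\mathrm{poly}(1/\alpha)$ must have error $\tilde\Omega(\sigma/\alpha)$.

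The situation is much better if $y=X\beta^*+\eta$ and the vector $\eta$ is fixed before the design is drawn [TJSO14, BJKK17, SBRJ19]. D'Orsi, Novikov and Steurer [dNS21] proved that if $\alpha n$ entries of $\eta$ lie in $[-1,1]$, the Huber estimator has squared error $O(d/\alpha^2n)$ as soon as $n\gtrsim d/\alpha^2$.

That model makes two assumptions at once. The adversary is oblivious, and the corruption is additive, so every outlier still contains the term $\langle x_i,\beta^*\rangle$. The second assumption excludes some of the simplest faults: a sensor that reports zero or static, a flipped sign, a wrong gain, or a record from another population. None of these requires looking at the design. We ask whether obliviousness still gives polynomial time when the outliers carry no trace of $\beta^*$.

We let the adversary corrupt the parameter. It fixes arbitrary vectors $b_1,\dots,b_n\in\mathbb R^d$ and numbers $\tau_1,\dots,\tau_n\ge0$, and we observe
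$$
y_i=\langle x_i,b_i\rangle+\tau_i g_i,\qquad x_i\sim N(0,\mathrm{Id}_d),\quad g_i\sim N(0,1), \tag{1.1}
$$
with all $x_i,g_i$ independent. We call this the model with *linear outliers*. The $b_i$ and $\tau_i$ need not be bounded. They may also be random, if they are independent of the $x_i$ and $g_i$. So the noise can be any Gaussian scale mixture, such as Cauchy noise. With random $b_i$ this is a random coefficient model [BH92].

If the pairs $(b_i,\tau_i)$ take only $k$ values, (1.1) is a mixture of $k$ linear regressions. Even this case was open for a long time. The dependence on $k$ was reduced from exponential [LL18] to subexponential [CLS20] and then to quasi-polynomial [DK20]. Polynomial time was reached for density estimation at constant noise level [DK24], and a very recent preprint learns such mixtures in polynomial time [MLR27].

To our knowledge, all these guarantees depend on $k$, which in (1.1) can be of order $n$. There is no evident reduction to small $k$. Keeping $k$ of the $b_i$ at random changes the moments by about $k^{-1/2}$, whereas an algorithm for $k$ components may need much higher accuracy.

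We show that the number of components plays no role. Every vector that explains an $\alpha$ fraction of the observations can be found in time $\mathrm{poly}(d,1/\alpha)$, whatever the other $b_i$ are.

### 1.1 Results about list decoding

The residual $y_i-\langle x_i,w\rangle$ is a centered Gaussian with standard deviation
$$\rho_i(w)=\big(\|b_i-w\|^2+\tau_i^2\big)^{1/2}.$$
The *inliers* of a pair $(\beta,\sigma)$ are the indices $i$ with $\rho_i(\beta)\le\sigma$. The pair is *$\alpha$-heavy* if it has at least $\alpha n$ inliers. Throughout, $C$ is a large enough absolute constant. Running times count operations on real numbers, with exact eigendecompositions, elementary functions and Gaussian sampling.

**Arbitrary linear outliers.** Our main result makes no assumption on the outliers.

**Theorem 1.1 (Guarantees for list decoding with linear outliers).** *Let $\alpha,\delta\in(0,\frac12]$, $\Delta\ge2\varepsilon>0$ and $T=\lceil\log_2(\Delta/\varepsilon)\rceil$. Suppose*
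$$n\ge C\,T\Big(\frac d{\alpha^2}+\alpha^{-C}\ln^2(T/\delta)\Big).$$
*There is an algorithm that, given $\alpha,\delta,\Delta,\varepsilon$ and observations from (1.1), runs in time $\alpha^{-C}nd^2$ and returns a list $\mathcal L$. With probability at least $1-\delta$ we have $|\mathcal L|\le2/\alpha$, and every $\alpha$-heavy pair $(\beta^*,\sigma)$ with $\|\beta^*\|\le\Delta$ satisfies*
$$\min_{\hat\beta\in\mathcal L}\|\hat\beta-\beta^*\|\le C(\sigma+\varepsilon).$$

The list size is optimal up to a constant, since $\lfloor1/\alpha\rfloor$ distant vectors can be heavy at once. So is the error when $d\gg\log(1/\alpha)$: if all $b_i$ and $\tau_i$ vanish, then $(\beta,\sigma)$ is heavy for every $\beta$ of norm $\sigma$. Thus both the exponential running time and the factor $1/\alpha$ in the error of the adaptive model disappear.

The term $d/\alpha^2$ is the sample size of the Huber estimator for additive outliers. A factor like $T$ also appears in the median algorithm of [dNS21]. The exponent $C$ is large, and we have not tried to reduce it.

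**Consistent estimation.** The error tends to zero if the outliers stay a constant multiple of the noise level away from $\beta^*$.

**Theorem 1.2 (Guarantees for isolated parameters).** *Let $\alpha,\varepsilon\in(0,\frac12]$ and $\Delta\ge2$. Call $\beta^*$ isolated if $\|\beta^*\|\le\Delta$, at least $\alpha n$ indices have $b_i=\beta^*$ and $\tau_i\le1$, and no index has $0<\|b_i-\beta^*\|<C$. Suppose $n\ge d\,(\alpha\varepsilon)^{-C}\ln^2\Delta$.*

*Then a polynomial-time algorithm returns, with probability at least $0.99$, a list of at most $3/\alpha$ vectors that contains a vector within $\varepsilon$ of every isolated $\beta^*$.*

In particular, mixtures of linear regressions with separation a constant times the noise level are learnable in polynomial time. We claim no priority for finite mixtures; see [MLR27]. Without isolation, no polynomial rate is possible (Remark 5.3).

**Sparse parameters.** If $\beta^*$ is sparse, the sample size becomes logarithmic in $d$. The outliers need not be sparse.

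**Theorem 1.3 (Guarantees for sparse list decoding).** *If $n\ge(k/\alpha)^C\,T\,(\ln d+\ln^2(T/\delta))$, a polynomial-time algorithm that is also given $k$ achieves the conclusion of Theorem 1.1 for all $k$-sparse $\beta^*$.*

### 1.2 Results about combining the two kinds of outliers

One might hope for a single algorithm that handles additive and linear outliers together. We rule this out in the statistical query model. There, an algorithm submits functions $\psi:\mathbb R^{d+1}\to[-1,1]$ and receives $\mathbb E\,\psi(x,y)$ up to a given tolerance.

**Theorem 1.4 (Lower bound for mixed outliers).** *There is $c>0$ such that the following holds for all large $d$. There is a symmetric random variable $\eta$ with $\alpha:=\mathbb P(\eta=0)=\Theta(d^{-5/2})$, and for each unit vector $v$ a law $P_v$ of $(x,y)$ with $x\sim N(0,\mathrm{Id}_d)$, of this form:*

- *with probability $0.99$, $\;y=\langle x,v\rangle+\eta$, with $\eta$ independent of $x$;*
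- *with probability $0.01$, $\;y=\langle x,b\rangle+\tau g$, with $(b,\tau)$ independent of $(x,g)$.*

*Let $v$ be uniformly random. Any algorithm that makes at most $e^{cd}$ queries to $P_v$ with tolerance $e^{-cd}$, and returns at most $e^{cd}$ vectors, returns one within $1/4$ of $v$ with probability at most $e^{-cd}$.*

In terms of $\alpha$, the bound is $\exp(\Omega(\alpha^{-2/5}))$. Without the one percent of linear outliers, [dNS21] recovers $v$ to any accuracy from $O(d/\alpha^2)$ observations. Without the additive outliers, Theorem 1.1 applies.

## 2 Techniques

Replacing $y_i$ by $(y_i-\langle x_i,w\rangle)/r$ preserves the model. So the basic task is as follows: knowing that $\|\beta^*\|\le1$, produce $\mathrm{poly}(1/\alpha)$ vectors, one of which has constant correlation with $\beta^*$.

### 2.1 Localized moments

Multiplying by $e^{\mathrm ity}$ gives observation $i$ the weight $e^{-t^2\rho_i(0)^2/2}$ in expectation, which suppresses distant outliers. This use of the Fourier transform goes back to [CLS20]. For $t^2=\ell\approx\ln(1/\alpha)$ we get access to a positive measure $\nu$ on the vectors $b_i$. It essentially lives on a ball of constant radius and has mass $\alpha^{O(1)}$ near $\beta^*$.

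Moments of order $2\ell$ detect this mass, but there are too many to write down. Following [LL22, DK24], we raise the degree one step at a time and compress after each step. The preprint [MLR27] also works with compressed high-order moments and covers the parameters in rounds.

For $k$ components, compression is possible because moment matrices have rank at most $k$. Ours can have full rank and no spectral gap. We use only that they are positive semidefinite with trace at most one. This gives a space of polynomials of dimension $\mathrm{poly}(1/\alpha)$ that approximately contains $\langle v,b\rangle^\ell$, in $L^2(\nu)$, for *every* unit vector $v$.

### 2.2 From moments to a direction

The main difficulty is to extract a vector from this space. The $b_i$ may form a continuum around $\beta^*$, so there are no components to separate and no low-rank tensor to decompose.

We consider instead the operator of multiplication by $\langle h,b\rangle$ on $L^2(\nu)$. Let $B(h)$ be its compression between our spaces of degrees $\ell-1$ and $\ell$. It has two properties.

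1. For $v=\beta^*/\|\beta^*\|$ we have $\|B(v)\|\ge\Omega(1)$, because the operator sends $\langle v,b\rangle^{\ell-1}$ to $\langle v,b\rangle^\ell$.
2. For Gaussian $h$ we typically have $\|B(h)\|\le O(\sqrt{\log(1/\alpha)})$. This follows from matrix concentration, because $\|b\|$ is bounded and the spaces are small.

With probability $\alpha^{O(1)}$, the coordinate $\langle h,v\rangle$ is a large multiple of $\sqrt{\log(1/\alpha)}$. It then dominates $B(h)$, and the top singular vectors of $B(h)$ yield a vector correlated with $v$. Conditioning a random contraction in this way is an idea from tensor decomposition [MSS16, SS17]. There the variance is controlled by near-orthogonality of the components. Here it is controlled by the positivity of $\nu$.

### 2.3 From a direction to a short list

A constant number of such steps reduces the distance to $\beta^*$ by any constant factor, and multiplies the number of candidates by $\mathrm{poly}(1/\alpha)$. We then prune back to $2/\alpha$ candidates and repeat on fresh observations.

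Pruning may lose only a *constant* factor in distance, or the list would grow superpolynomially between prunings. Counting small residuals would lose $1/\alpha$. We use a signed combination of cosines whose expectation is nearly a step function of $\rho_i(w)$.

### 2.4 Why the two kinds of outliers do not mix

In high dimension, a linear outlier with an isotropic Gaussian parameter looks almost like additive Gaussian noise. Polynomial extrapolation makes the resemblance exponentially accurate. A few linear outliers can therefore erase the signal from a regression with large Gaussian noise. Following [DGKLP25], we then replace this noise by a discrete Gaussian. This creates exact inliers, but statistical queries do not notice the change.

## 3 Finding a correlated direction from moments

In this section the dimension is $m$. Until Corollary 3.6, the observations are i.i.d.: each follows (1.1) with $(b,\tau)$ drawn from an arbitrary probability measure $\mu$. Write $\rho(w)^2=\|b-w\|^2+\tau^2$.

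**Theorem 3.1 (Constant progress).** *Let $q=1-10^{-5}$ and $\alpha,\zeta\in(0,\frac12]$. Algorithm 1 uses $(m/\alpha\zeta)^{O(1)}$ observations and operations, and returns at most $\alpha^{-O(1)}\ln(1/\zeta)$ vectors. Suppose $\|\beta\|\le1$ and $\mu\{\rho(\beta)\le0.1\}\ge\alpha/2$. Then with probability at least $1-\zeta$, one of the returned vectors is within $q$ of $\beta$.*

The algorithm estimates moments by evaluating polynomials at a complex point. This rests on the classical integral formula for Hermite polynomials.

**Lemma 3.2 (Localized moments).** *Fix $b,\tau$ and $t>0$, and let $y=\langle x,b\rangle+\tau g$. Let $z=(x'-\mathrm ix)/t$, where $x'\sim N(0,\mathrm{Id}_m)$ is independent of $(x,g)$. For every polynomial $p$ and every real tensor $A$ of order $j$,*
$$\mathbb E\big[e^{\mathrm ity}p(z)\big]=e^{-t^2(\|b\|^2+\tau^2)/2}\,p(b),\qquad \mathbb E\big|\langle A,z^{\otimes j}\rangle\big|^2\le(2/t^2)^j\,j!\,\|A\|_F^2 .$$

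*Proof.* For $a\in\mathbb R^m$,
$$\mathbb E\,e^{\mathrm ity+a^{\mathsf T}z}=\exp\Big(-\frac{t^2\tau^2}2+\frac{\|a\|^2}{2t^2}-\frac{\|tb-a/t\|^2}2\Big)=e^{-t^2(\|b\|^2+\tau^2)/2}\,e^{a^{\mathsf T}b}.$$
Comparing Taylor coefficients in $a$ proves the identity.

The coordinates of $z$ are independent complex Gaussians with $\mathbb Ez_1^2=0$ and $\mathbb E|z_1|^2=2/t^2$. By Wick's formula, the second moment equals $(2/t^2)^j\sum_\pi\langle A,A^\pi\rangle$, where $\pi$ ranges over the permutations of the $j$ modes. Each term is at most $\|A\|_F^2$. ∎

> **Algorithm 1 (One step).** Set $\ell=\lceil\ln(2/\alpha)\rceil\ge2$, $\;t=\sqrt\ell$, $\;\lambda=60^{-2\ell}$ and $F_0(b)=1$.
>
> 1. For $j=1,\dots,\ell$:
>    - Let $G_j(b)=F_{j-1}(b)\otimes b$. Let $\hat M_j$ be the average of $\mathrm{Re}\,[e^{\mathrm ity}G_j(z)G_j(z)^{\mathsf T}]$ over $n'$ fresh observations.
>    - Let $\Lambda_j$ be the diagonal matrix of the eigenvalues of $\hat M_j$ that are at least $\lambda$. If there are more than $2/\lambda$ of them, return $\{0\}$.
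>    - Let the columns of $U_j$ be corresponding orthonormal eigenvectors, and set $F_j=U_j^{\mathsf T}G_j$.
> 2. For $h\in\mathbb R^m$ define $\hat B(h)=\Lambda_\ell^{-1/2}U_\ell^{\mathsf T}\hat M_\ell\,(\mathrm{Id}\otimes h)\,\Lambda_{\ell-1}^{-1/2}$. If this matrix is empty, return $\{0\}$.
> 3. Repeat $\alpha^{-O(1)}\ln(1/\zeta)$ times: draw $h\sim N(0,\mathrm{Id}_m)$, find unit vectors $p',p$ with $p'^{\mathsf T}\hat B(h)p=\|\hat B(h)\|$, and define $u\in\mathbb R^m$ by $\langle u,a\rangle=p'^{\mathsf T}\hat B(a)p$ for all $a$.
> 4. Return $0$ and all the vectors $u/1000$.

*Remark (Running time).* We have $1/\lambda=\alpha^{-O(1)}$, and all matrices have at most $2m/\lambda$ rows and columns. The polynomials $F_j$ are evaluated by their recursion and are never expanded. So the time is polynomial in $m$, $1/\alpha$, $n'$ and $\ln(1/\zeta)$.

For the analysis, define a measure $\nu$ on $\mathbb R^m$, of total mass at most one, and matrices $M_j$ by
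$$\int f\,d\nu=\mathbb E_\mu\Big[\mathbf 1_{\|b\|\le10}\;e^{-\ell(\|b\|^2+\tau^2)/2}f(b)\Big],\qquad M_j=\int G_jG_j^{\mathsf T}\,d\nu .$$
We write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L^2(\nu)$.

**Lemma 3.3 (Estimation).** *For a suitable $n'=(m/\alpha\zeta)^{O(1)}$, with probability at least $1-\zeta/2$, the algorithm completes step 1 and*
$$\|\hat M_j-M_j\|_F\le\lambda/1000\qquad\text{for }j=1,\dots,\ell. \tag{3.1}$$

*Proof.* Condition on the first $j-1$ iterations. By induction, the coordinates of $G_j(b)$ are $\langle A,b^{\otimes j}\rangle$ for an orthonormal family of tensors $A$. Hence $\|G_j(b)\|\le\|b\|^j$, and each entry of $G_jG_j^{\mathsf T}$ is given by a unit tensor of order $2j$.

By Lemma 3.2, $\mathbb E\hat M_j$ differs from $M_j$ only by the contribution of $\|b\|>10$. In Frobenius norm this is at most
$$\sup_{s\ge10}s^{2j}e^{-\ell s^2/2}\le(100e^{-50})^\ell\le\lambda/2000 .$$
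By the same lemma, each entry of each summand of $\hat M_j$ has second moment at most $(2/\ell)^{2j}(2j)!\le16^\ell$. Therefore
$$\mathbb E\|\hat M_j-\mathbb E\hat M_j\|_F^2\le16^\ell(2m/\lambda)^2/n'.$$
Markov's inequality gives (3.1) for this $j$, except with probability $\zeta/2\ell$.

Finally, $M_j\succeq0$ and $\operatorname{tr}M_j\le\sup_s(s^2e^{-s^2/2})^j\le1$. So at most $2/\lambda$ eigenvalues of $M_j$ are at least $\lambda/2$. Under (3.1), at most $2/\lambda$ eigenvalues of $\hat M_j$ are at least $\lambda$. ∎

From now on we assume (3.1).

**Lemma 3.4 (Powers of linear forms survive compression).** *Let $v$ be any unit vector and $s(b)=\langle v,b\rangle$. There are functions $f_0=1,f_1,\dots,f_\ell$, with $f_j$ in the span of the coordinates of $F_j$, such that*
$$\|sf_{j-1}-f_j\|_\nu\le\sqrt{1.001\lambda},\qquad\|f_j-s^j\|_\nu\le10^j\sqrt\lambda/8 .$$

*Proof.* Let $a_0=1$, $a_j=U_j^{\mathsf T}(a_{j-1}\otimes v)$ and $f_j=\langle a_j,F_j\rangle$. Then $\|a_j\|\le1$, and
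$$sf_{j-1}-f_j=\langle e,G_j\rangle,\qquad\text{where } e=(\mathrm{Id}-U_jU_j^{\mathsf T})(a_{j-1}\otimes v).$$
The vector $e$ has norm at most one and lies in the span of the discarded eigenvectors. Hence $e^{\mathsf T}M_je\le\lambda+\lambda/1000$, which is the first bound.

Since $|s|\le10$ on the support of $\nu$,
$$\|f_j-s^j\|_\nu\le10\,\|f_{j-1}-s^{j-1}\|_\nu+\sqrt{1.001\lambda}.$$
Summing the geometric series gives the second bound. ∎

**Lemma 3.5 (Variance and signal).**

1. *For every orthonormal basis $e_1,\dots,e_m$, both $\sum_a\hat B(e_a)^{\mathsf T}\hat B(e_a)$ and $\sum_a\hat B(e_a)\hat B(e_a)^{\mathsf T}$ have norm at most $11^2$.*
2. *If $\beta$ is as in Theorem 3.1, $\|\beta\|\ge\frac12$ and $v=\beta/\|\beta\|$, then $\|\hat B(v)\|\ge0.14$.*

*Proof.* Let $J_j$ map a vector $p$ to the function $\langle p,\Lambda_j^{-1/2}F_j\rangle\in L^2(\nu)$. Since $\Lambda_j=U_j^{\mathsf T}\hat M_jU_j\succeq\lambda\,\mathrm{Id}$, (3.1) gives
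$$0.999\,\mathrm{Id}\preceq J_j^*J_j=\Lambda_j^{-1/2}U_j^{\mathsf T}M_jU_j\Lambda_j^{-1/2}\preceq1.001\,\mathrm{Id}. \tag{3.2}$$
Define $B(h)$ like $\hat B(h)$, with $M_\ell$ in place of $\hat M_\ell$. We have $G_\ell^{\mathsf T}(\mathrm{Id}\otimes h)=\langle h,b\rangle F_{\ell-1}^{\mathsf T}$, so
$$B(h)p=J_\ell^*\big(\langle h,b\rangle\,J_{\ell-1}p\big).$$
Moreover,
$$\sum_a\|\hat B(e_a)-B(e_a)\|_F^2\le\lambda^{-2}\|\hat M_\ell-M_\ell\|_F^2\le10^{-6}. \tag{3.3}$$

(1) For a unit vector $p$, (3.2) gives
$$\sum_a\|B(e_a)p\|^2\le1.001\int\|b\|^2(J_{\ell-1}p)^2\,d\nu\le10.01^2 .$$
By (3.3) and the triangle inequality, $\sum_a\|\hat B(e_a)p\|^2\le11^2$. Exchanging $J_\ell$ and $J_{\ell-1}$ gives the same bound for the transposes.

(2) If $\rho(\beta)\le0.1$, then $\langle v,b\rangle\ge0.4$ and $\|b\|^2+\tau^2\le1.21$. This event has probability at least $\alpha/2\ge e^{-\ell}$. Hence $\kappa:=\|s^\ell\|_\nu^{1/\ell}$ satisfies
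$$\kappa^{2\ell}\ge e^{-1.605\ell}\,0.4^{2\ell}\ge6^{-2\ell}.$$
Since $\nu$ has mass at most one, Hölder's inequality gives $\|s^{\ell-1}\|_\nu\le\kappa^{\ell-1}$.

Now $10^\ell\sqrt\lambda=6^{-\ell}\le\kappa^\ell$ and $\ell\ge2$. So Lemma 3.4 yields
$$\|f_\ell\|_\nu\ge\tfrac78\kappa^\ell,\qquad\|f_{\ell-1}\|_\nu\le1.01\,\kappa^{\ell-1},\qquad\|sf_{\ell-1}-f_\ell\|_\nu\le0.011\,\kappa^\ell .$$
It follows that $\langle f_\ell,sf_{\ell-1}\rangle_\nu\ge0.86\,\kappa^\ell\|f_\ell\|_\nu>0$. In particular $\hat B$ is not empty.

Write $f_\ell=J_\ell p'$ and $f_{\ell-1}=J_{\ell-1}p$. By (3.2),
$$\|B(v)\|\ge\frac{p'^{\mathsf T}B(v)p}{\|p'\|\|p\|}\ge0.999\,\frac{\langle f_\ell,sf_{\ell-1}\rangle_\nu}{\|f_\ell\|_\nu\|f_{\ell-1}\|_\nu}\ge0.85\,\kappa\ge0.141 .$$
Apply (3.3) to a basis containing $v$. ∎

**Putting things together.**

*Proof of Theorem 3.1.* If $\|\beta\|<\frac12$, the vector $0$ works. Otherwise let $v=\beta/\|\beta\|$ and condition on the event of Lemma 3.3.

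Consider one repetition of step 3. Write $h=\gamma v+h'$ with $h'\perp v$, so that $\gamma$ and $h'$ are independent. Let $R=11\sqrt{2\ln(8/\lambda)}$. By Lemma 3.5(1) and Fact A.3, $\|\hat B(h')\|\le R$ with probability at least $\frac12$. Independently, $\gamma\ge50R$ with probability at least $\lambda^{O(1)}=\alpha^{O(1)}$.

When both events occur, Lemma 3.5(2) gives
$$\gamma\langle u,v\rangle+R\;\ge\;p'^{\mathsf T}\hat B(h)p\;=\;\|\hat B(h)\|\;\ge\;0.14\,\gamma-R .$$
Thus $\langle u,v\rangle\ge0.1$. Also $\|u\|^2\le\sum_a\|\hat B(e_a)p\|^2\le121$. Since $\frac12\le\|\beta\|\le1$,
$$\|\beta-u/1000\|^2\le\|\beta\|^2-2\cdot10^{-4}\|\beta\|+1.21\cdot10^{-4}\le1-7.9\cdot10^{-5}\le q^2 .$$
The number of repetitions is chosen so that one of them succeeds with probability at least $1-\zeta/2$. ∎

We now return to fixed $(b_i,\tau_i)$. A *batch* is a set of indices, and heaviness in a batch is measured relative to its size. For the rest of the paper, $\theta=10^{-3}$.

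**Corollary 3.6.** *There is an algorithm that, given a batch of size at least $(m/\alpha)^{O(1)}$, returns $\alpha^{-O(1)}$ vectors in time $(m/\alpha)^{O(1)}$. If $\|\beta\|\le1$ and $(\beta,3\theta)$ is $\alpha/2$-heavy in the batch, then with probability at least $\frac12$ one of them is within $30\theta$ of $\beta$.*

*Proof.* Let $K$ be the least integer with $q^K\le30\theta$, and let $\zeta=1/4K$. Both are absolute constants. Let $\mu$ be the empirical measure of the $(b_i,\tau_i)$ in the batch.

Suppose first that we have i.i.d. observations from $\mu$. Start with the list $\{0\}$. At stage $j=0,\dots,K-1$, take fresh observations. For each $w$ in the list, run Algorithm 1 with responses $(y-\langle x,w\rangle)/q^j$, and replace $w$ by the vectors $w+q^jw'$, where $w'$ ranges over the output.

If $\|w-\beta\|\le q^j$, then Theorem 3.1 applies to $(\beta-w)/q^j$, because $3\theta\le0.1q^j$. So all stages succeed with probability at least $\frac34$. They use $n''=(m/\alpha)^{O(1)}$ observations in total.

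To simulate these observations, draw $n''$ indices from the batch independently and uniformly. This experiment can be coupled with the i.i.d. one so that they agree unless an index repeats. If the batch has size at least $2n''^2$, a repeat has probability at most $\frac14$. ∎

## 4 List decoding in polynomial time

We use three properties of (1.1).

- The function $\rho_i$ is $1$-Lipschitz, and $\|b_i-w\|\le\rho_i(w)$.
- The responses $(y_i-\langle x_i,w\rangle)/r$ follow (1.1) with parameters $((b_i-w)/r,\ \tau_i/r)$.
- Let $\Pi$ be the projection onto a fixed subspace $U$. Then $(\Pi x_i,y_i)$ follows (1.1) in $U$, with parameter $\Pi b_i$ and noise variance $\tau_i^2+\|b_i-\Pi b_i\|^2$. The values $\rho_i(w)$ for $w\in U$ do not change.

### 4.1 Reducing the dimension

Only this step needs a number of observations that depends on $d$. It is a localized form of the usual spectral projection for mixtures; see for instance [LL18]. For a batch $S$, let
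$$\hat M=\frac1{|S|}\sum_{i\in S}\cos(y_i)\,(\mathrm{Id}-x_ix_i^{\mathsf T}).$$

**Lemma 4.1.** *Suppose $\|\beta\|\le1$ and $(\beta,\theta)$ is $\alpha/2$-heavy in $S$. Let $U$ be the span of the eigenvectors of $\hat M$ with eigenvalue at least $\alpha\theta^2/8$. If $|S|\ge C(d+\ln(1/\delta'))/\alpha^2$, then with probability at least $1-\delta'$,*
$$\dim U\le16/(\alpha\theta^2)\qquad\text{and}\qquad\operatorname{dist}(\beta,U)\le2\theta .$$

*Proof.* Apply Lemma 3.2 with $t=1$ to the entries of $zz^{\mathsf T}$, and average over $x'$. This gives
$$M:=\mathbb E\hat M=\frac1{|S|}\sum_{i\in S}e^{-\rho_i(0)^2/2}\,b_ib_i^{\mathsf T}.$$
So $M\succeq0$ and $\operatorname{tr}M\le1$. By Fact A.2, $\|\hat M-M\|\le\alpha\theta^2/16$ with probability at least $1-\delta'$. The bound on the dimension follows.

Every inlier has $\|b_i-\beta\|\le\theta$ and weight at least $e^{-(1+\theta)^2/2}\ge\frac12$. Hence, for every unit vector $u$,
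$$u^{\mathsf T}Mu\ge\tfrac\alpha4\big(|\langle u,\beta\rangle|-\theta\big)_+^2. \tag{4.1}$$
If $u\perp U$, the left side is at most $\frac3{16}\alpha\theta^2$, so $|\langle u,\beta\rangle|\le2\theta$. ∎

### 4.2 Pruning the list

Let $L=\lceil50\ln(20/\alpha)\rceil$. Define $H$ and the coefficients $c_j$ by
$$H(s)=\mathbb P\big(\mathrm{Bin}(L,e^{-s/2})\ge L/2\big)=\sum_{j=0}^Lc_je^{-js/2}.$$
Expanding the binomial probabilities gives $\sum_j|c_j|\le3^L$. By Hoeffding's inequality, $H(s)\ge1-\alpha/20$ for $s\le1$, and $H(s)\le\alpha/20$ for $s\ge4$. We combine this test with the greedy selection that is standard in list decoding [CSV17, DKS18].

> **Algorithm 2 (Pruning).** Input: a batch $S$ and a finite set $W$ of pairs $(w,r)$ with $r>0$.
>
> 1. Accept $(w,r)$ if
> $$\frac1{|S|}\sum_{i\in S}\sum_{j=0}^Lc_j\cos\Big(\sqrt j\;\frac{y_i-\langle x_i,w\rangle}r\Big)\ge0.7\alpha .$$
> 2. Scan the accepted pairs by increasing $r$. Keep $(w,r)$ if $\|w-w'\|>4r$ for every pair $(w',r')$ kept earlier.
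> 3. Return the kept vectors, stopping after $\lfloor2/\alpha\rfloor$ of them.

**Lemma 4.2.** *Let $W$ be fixed and $|S|\ge\alpha^{-C}\ln(2|W|/\delta')$. With probability at least $1-\delta'$, for every $(w,r)\in W$ that is $0.9\alpha$-heavy in $S$, the output contains a vector within $4r$ of $w$.*

*Proof.* The statistic in step 1 has mean $\frac1{|S|}\sum_iH(\rho_i(w)^2/r^2)$. It averages independent terms bounded by $3^L=\alpha^{-O(1)}$. By Fact A.1, with probability at least $1-\delta'$ it is within $\alpha/20$ of its mean for all pairs in $W$. Assume this event.

A $0.9\alpha$-heavy pair has mean at least $0.85\alpha$, so it is accepted. Every accepted pair $(w,r)$ has a kept vector within $4r$ of $w$.

It remains to show that step 3 drops nothing. An accepted pair has mean at least $0.65\alpha$. So the set $\{i\in S:\rho_i(w)\le2r\}$ has at least $0.6\alpha|S|$ elements. These sets are disjoint for distinct kept pairs, since a common index would give $\|w-w'\|\le2r+2r'\le4r$. Hence at most $2/\alpha$ pairs are kept. ∎

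### 4.3 The full algorithm

Like the median algorithm of [dNS21], ours reduces the error geometrically, using fresh batches in each round. Let $\delta'=\alpha\delta/10T$ and $N=\lceil\log_2(1/\delta')\rceil$. For a large enough absolute constant $C'$, let
$$n_0=\lceil C'(d+N)/\alpha^2\rceil,\qquad n_1=\lceil\alpha^{-C'}N\rceil,\qquad r_j=2^{-j}\Delta .$$

> **Algorithm 3 (List decoding).** Choose disjoint batches uniformly at random: $T$ of size $n_0$, and $T(N+1)+1$ of size $n_1$. Set $\mathcal L_0=\{0\}$.
>
> 1. For $j=0,\dots,T-1$, take one new batch of size $n_0$ and $N+1$ new batches of size $n_1$, and put $r=r_j$.
>    - For each $w\in\mathcal L_j$, use the responses $(y_i-\langle x_i,w\rangle)/r$ as follows. Compute $U$ from the first batch as in Lemma 4.1, and skip $w$ if $\dim U$ exceeds the bound given there. Run the algorithm of Corollary 3.6 on each of the next $N$ batches, with the $x_i$ projected onto $U$. For every returned vector $w'$, make $w+rw'$ a candidate. If $U=\{0\}$, make $w$ a candidate.
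>    - Run Algorithm 2 on the last batch, with radius $33\theta r$ for every candidate. Call the output $\mathcal L_{j+1}$.
> 2. Run Algorithm 2 on the remaining batch and all pairs $(w,2r_j)$ with $w\in\mathcal L_j$ and $1\le j\le T$.
> 3. Project the resulting vectors onto the ball of radius $\Delta$ and return them. If there are none, return $\{0\}$.

*Remark (Running time).* The assumption on $n$ provides enough observations for the batches. Each round forms and diagonalizes at most $2/\alpha$ matrices $\hat M$, in time $O(n_0d^2)$ each. All other work takes time $\alpha^{-O(1)}TN^2d$. The total is $\alpha^{-O(1)}nd^2$.

*Proof of Theorem 1.1.* The output has at most $2/\alpha$ vectors by construction.

*Reduction to few pairs.* At the cost of a constant factor, we may round each $\sigma$ up to the set $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. Consider the $\alpha$-heavy pairs with such $\sigma$ and with $\|\beta\|\le\Delta$. Repeatedly choose one with smallest $\sigma$ among those that share no inlier with a pair already chosen. The process stops after at most $1/\alpha$ steps. Call the chosen pairs *anchors*.

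Given a heavy pair $(\beta^*,\sigma^*)$, let $(\beta,\sigma)$ be the first anchor that shares an inlier with it. The pair $(\beta^*,\sigma^*)$ was still eligible when this anchor was chosen. Hence $\sigma\le\sigma^*$ and $\|\beta-\beta^*\|\le2\sigma^*$. So it suffices to prove the error bound for the anchors.

By Fact A.1 and a union bound, with probability at least $1-\delta/10$ every anchor is $0.9\alpha$-heavy in every batch. Fix such a choice of batches. Their observations are independent, so each lemma can be applied conditionally on the batches used before.

*One round.* Let $(\beta,\sigma)$ be an anchor. Suppose that in round $j$ we have $\sigma\le\theta r$ and that some $w\in\mathcal L_j$ satisfies $\|w-\beta\|\le r$. Put $\tilde\beta=(\beta-w)/r$.

By Lemma 4.1, except with probability $\delta'$, the vector $w$ is not skipped and $\|\tilde\beta-\Pi\tilde\beta\|\le2\theta$. Then $(\Pi\tilde\beta,3\theta)$ is $0.9\alpha$-heavy in each of the $N$ projected batches.

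By Corollary 3.6, except with probability $2^{-N}\le\delta'$, some returned $w'$ is within $30\theta$ of $\Pi\tilde\beta$. The candidate $\bar w=w+rw'$ is then within $32\theta r$ of $\beta$. So $(\bar w,33\theta r)$ is $0.9\alpha$-heavy in the pruning batch. On the event of Lemma 4.2,
$$\operatorname{dist}(\beta,\mathcal L_{j+1})\le32\theta r+4\cdot33\theta r=0.164\,r\le r_{j+1}. \tag{4.2}$$

There are at most $T/\alpha$ choices of an anchor and a round, and $T+1$ calls to Algorithm 2. So all the events above hold together with probability at least $1-\delta$.

*Conclusion.* If $\sigma>\theta\Delta$, every output vector is within $2\Delta\le2\sigma/\theta$ of $\beta$.

Otherwise let $j\in\{1,\dots,T\}$ be largest with $\sigma\le\theta r_{j-1}$. By (4.2) and induction, some $w\in\mathcal L_j$ has $\|w-\beta\|\le r_j$. Since $\sigma\le r_j$, the pair $(w,2r_j)$ is $0.9\alpha$-heavy in the last batch. So step 2 returns a vector within $9r_j$ of $\beta$, and the projection does not increase this distance. Finally, $r_j\le\varepsilon$ if $j=T$, and $r_j<\sigma/\theta$ if $j<T$. ∎

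### 4.4 Sparse parameters

*Proof of Theorem 1.3.* Choose the anchors among pairs with $k$-sparse $\beta$. We change Algorithm 3 in two ways.

First, in round $j$, replace each center $w\in\mathcal L_j$ by its best $k$-sparse approximation and use $r=2r_j$. This replacement at most doubles the distance to a $k$-sparse vector. Inequality (4.2) still holds, since $0.164\cdot2r_j\le r_{j+1}$. Now $\tilde\beta$ is $2k$-sparse.

Second, use diagonal thresholding [JL09] in place of Lemma 4.1. Let $U$ be spanned by the coordinates $a$ with $\hat M_{aa}\ge\alpha\theta^2/16k$, and take $n_0=\lceil C'k^2(\ln d+N)/\alpha^2\rceil$. By Fact A.2, except with probability $\delta'$, every $\hat M_{aa}$ is within $\alpha\theta^2/32k$ of $M_{aa}$. Since $\operatorname{tr}M\le1$, we get $\dim U\le32k/(\alpha\theta^2)$, which is the new threshold for skipping $w$.

Let $u$ be a unit vector supported on the discarded coordinates of the support of $\tilde\beta$. Since $M\succeq0$, the value $u^{\mathsf T}Mu$ is at most the sum of $M_{aa}$ over these coordinates. This sum is at most $\frac3{16}\alpha\theta^2$. By (4.1), $\operatorname{dist}(\tilde\beta,U)\le2\theta$.

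The rest of the proof is unchanged, with $n_1=\lceil(k/\alpha)^{C'}N\rceil$. ∎

### 4.5 Consistent estimation

*Proof of Theorem 1.2.* There are at most $1/\alpha$ isolated vectors. Split the indices at random into two halves. By Fact A.1, with probability at least $0.999$, for every isolated $\beta^*$ each half contains a $0.9\alpha$ fraction of indices with $b_i=\beta^*$ and $\tau_i\le1$.

Apply Theorem 1.1 to the first half, with fraction $0.9\alpha$, accuracy $1$ and $\delta=0.001$. We obtain at most $3/\alpha$ vectors. For each isolated $\beta^*$, one of them, $w$, satisfies $\|w-\beta^*\|^2+1\le D^2$, where $D\ge2$ is an absolute constant. We take the constant in the definition of isolation to be at least $4D$.

Let $S$ be the second half and $t^2=\ln(1/\alpha\varepsilon)\ge1$. For each $w$ in the list, output $w+V/A$, where
$$A=\frac1{|S|}\sum_{i\in S}\cos\big(t(y_i-\langle x_i,w\rangle)\big),\qquad V=\frac1{t|S|}\sum_{i\in S}\sin\big(t(y_i-\langle x_i,w\rangle)\big)\,x_i .$$
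By Lemma 3.2, $\mathbb EA$ is the average of the weights $\omega_i=e^{-t^2\rho_i(w)^2/2}$, and $\mathbb EV$ is the average of the vectors $\omega_i(b_i-w)$. For the vector $w$ close to $\beta^*$,
$$\mathbb EA\ge a:=\tfrac\alpha2e^{-t^2D^2/2}=(\alpha\varepsilon)^{O(1)}.$$

Put $Z=V-A(\beta^*-w)$. Then $\mathbb EZ$ is the average of $\omega_i(b_i-\beta^*)$. By isolation,
$$\|\mathbb EZ\|\le\sup_{s\ge4D}s\,e^{-t^2(s-D)^2/2}\le4De^{-9t^2D^2/2}\le a\varepsilon/4 .$$
Also $\operatorname{Var}A\le1/|S|$ and $\mathbb E\|Z-\mathbb EZ\|^2\le2(d+D^2)/|S|$. By Chebyshev's inequality, $A\ge a/2$ and $\|Z\|\le a\varepsilon/2$, except with probability $\alpha/1000$. In that case the error is $\|Z\|/A\le\varepsilon$. A union bound over the isolated vectors completes the proof. ∎

## 5 Lower bound for mixed outliers

Let $\sigma=4d^2$. For a measure $P$, write $P(\psi)=\int\psi\,dP$. For signed measures, $P\approx P'$ means that $P-P'$ has total variation $e^{-\Omega(d)}$, uniformly in $v$.

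For $a\in\mathbb R^d$ and $0\le s\le d^3$, let $Q_{a,s}$ be the law of $(x,\langle x,b\rangle+\tau g)$ with $b\sim N(a,s\,\mathrm{Id})$ and $\tau^2=\sigma^2-sd$. Thus $Q_{v,0}$ is ordinary regression with parameter $v$ and noise $N(0,\sigma^2)$.

**Lemma 5.1 (Few linear outliers erase a noisy signal).** *There is a law $Q$ with the following property. For every unit vector $v$ there is a distribution of $(b,\tau)$ such that the law $R_v$ of $(x,\langle x,b\rangle+\tau g)$ satisfies $0.99\,Q_{v,0}+0.01\,R_v\approx Q$.*

*Proof.* Map the $d+1$ extreme points of the Chebyshev polynomial $T_d$ affinely from $[-1,1]$ to $[d,d^3]$. Call their images $s_0,\dots,s_d$. Lagrange interpolation gives numbers $c_j$ with $p(0)=\sum_jc_jp(s_j)$ for every polynomial $p$ of degree at most $d$. The $c_j$ alternate in sign and sum to one, so
$$1\le K:=\sum_j|c_j|=T_d\Big(\frac{d^2+1}{d^2-1}\Big)=\frac12\Big[\Big(\frac{d+1}{d-1}\Big)^d+\Big(\frac{d-1}{d+1}\Big)^d\Big]\le5 .$$

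We first show that, for every $a$,
$$Q_{a,0}\approx\sum_jc_jQ_{a,s_j}. \tag{5.1}$$
Under $Q_{a,s}$, the conditional law of $y$ given $x$ is Gaussian with mean $\langle a,x\rangle$ and variance $V(s)=\sigma^2+s(\|x\|^2-d)$. We may assume $\|x\|^2\le2d$, which fails with probability $e^{-\Omega(d)}$.

For complex $s$ with $|s|\le8d^3$ we have $|V(s)-\sigma^2|\le\sigma^2/2$. So the conditional density is analytic in $s$ on this disc, and its $L^1(dy)$ norm is $(|V|/\operatorname{Re}V)^{1/2}\le2$. By Cauchy's estimates, its Taylor polynomial of degree $d$ in $s$ has $L^1$ error at most $8^{-d}$ on $[0,d^3]$. Interpolation is exact for this polynomial, which proves (5.1).

Now give $(b,\tau)$ the signed distribution $\sum_j\pi_j\otimes\delta_{\tau_j}$, where $\tau_j^2=\sigma^2-s_jd$ and
$$\pi_j=\frac{|c_j|}K\,N(0,s_j\mathrm{Id})-99\,c_j\big(N(v,s_j\mathrm{Id})-N(0,s_j\mathrm{Id})\big).$$
Its total mass is one.

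The likelihood ratio of the two Gaussians is $\exp(\langle v,b\rangle/s_j-1/2s_j)$. For large $d$, it is within $1/495$ of one whenever $|\langle v,b\rangle|\le s_j/1000$. So $\pi_j$ is nonnegative on this set. Since $s_j\ge d$, the complement has probability $e^{-\Omega(d)}$ under both Gaussians. Hence the negative part of the signed distribution has mass $e^{-\Omega(d)}$.

Discard the negative part and normalize. By (5.1), the resulting law satisfies
$$R_v\approx\sum_j\frac{|c_j|}KQ_{0,s_j}-99\,(Q_{v,0}-Q_{0,0}).$$
The lemma follows with $Q=0.99\,Q_{0,0}+0.01\sum_j\frac{|c_j|}KQ_{0,s_j}$. ∎

Let $\varphi$ be the density of $N(0,\sigma^2)$ and let $h=1/\sqrt d$. Define $\eta$ by
$$\mathbb P(\eta=hk)=h\varphi(hk)/Z,\qquad k\in\mathbb Z.$$
By Poisson summation, the normalizing constant is $Z=1+e^{-\Omega(d)}$. Therefore $\mathbb P(\eta=0)=\Theta(d^{-5/2})$. Let $D_v$ be the law of $(x,\langle x,v\rangle+\eta)$.

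The next lemma is a version of [DGKLP25, Theorem 3.7] for our parameters. We give a direct proof.

**Lemma 5.2 (Queries do not see the discretization).** *For every Borel function $\psi:\mathbb R^{d+1}\to[-1,1]$ and a uniformly random unit vector $v$,*
$$\mathbb E_v\,|D_v(\psi)-Q_{v,0}(\psi)|\le e^{-\Omega(d)}.$$

*Proof.* By approximation in $L^1$ of the measure $\mathbb E_v(D_v+Q_{v,0})$, we may assume that $\psi$ is smooth with compact support. Put $\omega_k=2\pi k\sqrt d$. Poisson summation in the response gives
$$Z\,D_v(\psi)-Q_{v,0}(\psi)=\sum_{k\ne0}\int e^{\mathrm i\omega_ky}\;\mathbb E_x\big[\psi(x,y)\,a_{k,y,v}(x)\big]\,dy, \tag{5.2}$$
where $a_{k,y,v}(x)=\varphi(y-\langle v,x\rangle)\,e^{-\mathrm i\omega_k\langle v,x\rangle}$.

Fix $k$ and $y$. Define
$$\Gamma(v,v')=\mathbb E_x\,a_{k,y,v}\overline{a_{k,y,v'}},\qquad m(y)^2=\mathbb E_x\,\varphi(y-\langle v,x\rangle)^2 .$$
A Gaussian integral gives $\int m(y)\,dy=(1+2/\sigma^2)^{1/4}\le2$.

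Reweight the law of $x$ by $\varphi(y-\langle v,x\rangle)\,\varphi(y-\langle v',x\rangle)$. The result is a Gaussian measure of total mass at most $m(y)^2$, with covariance at least $\mathrm{Id}/2$. Its Fourier transform at $\omega_k(v-v')$ is $\Gamma(v,v')$. Therefore
$$|\Gamma(v,v')|\le m(y)^2\,e^{-\pi^2k^2d\|v-v'\|^2}.$$

For $r\le1$, the cap $\{v':\|v-v'\|\le r\}$ has measure at most $r^{d-1}$. We use this with $r=1/(2\sqrt{|k|})$. The Schur test for the kernel $\Gamma$ gives
$$\mathbb E_v\big|\mathbb E_x[\psi\,a_{k,y,v}]\big|^2\le\sup_v\mathbb E_{v'}|\Gamma(v,v')|\le m(y)^2\Big((4|k|)^{-(d-1)/2}+e^{-\pi^2|k|d/4}\Big).$$
Take square roots, integrate over $y$ and sum over $k\ne0$. The expected absolute value of (5.2) is then $e^{-\Omega(d)}$. Since $Z=1+e^{-\Omega(d)}$, the lemma follows. ∎

*Proof of Theorem 1.4.* Let $P_v=0.99\,D_v+0.01\,R_v$. By the two lemmas, there is $c_0\in(0,\frac12)$ such that every query satisfies $\mathbb E_v|P_v(\psi)-Q(\psi)|\le e^{-c_0d}$. Put $c=c_0/4$.

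Let the oracle answer $Q(\psi)$ whenever this answer is within the tolerance. Fix the randomness of the algorithm, and consider its run when all answers are $Q(\psi)$. The queries and the output of this run do not depend on $v$. By Markov's inequality and a union bound, the actual run differs from it with probability at most $e^{2cd-c_0d}=e^{-2cd}$.

A ball of radius $1/4$ meets the sphere in a set of measure at most $2^{-(d-1)}$. So the success probability is at most $e^{-2cd}+e^{cd}2^{-(d-1)}\le e^{-cd}$. ∎

**Remark 5.3 (Isolation is needed in Theorem 1.2).** Divide the responses in Lemma 5.1 by $\sigma$. Then $99\%$ of the observations have parameter exactly $v/4d^2$ and unit noise, yet their joint law with the outliers is within $e^{-\Omega(d)}$ of a law that does not depend on $v$. So without isolation, a short list with error $1/16d^2$ requires $e^{\Omega(d)}$ observations, regardless of running time.

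## Bibliography

- [BBV08] M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. STOC 2008.
- [BH92] R. Beran, P. Hall. Estimating coefficient distributions in random coefficient regressions. Ann. Statist. 20, 1992.
- [BJKK17] K. Bhatia, P. Jain, P. Kamalaruban, P. Kar. Consistent robust regression. NIPS 2017.
- [CLS20] S. Chen, J. Li, Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC 2020.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
- [DGKLP25] I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.
- [DK20] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.
- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
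- [DKPPS21] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS 2021.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- [dNS21] T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. ICML 2021. arXiv:2009.14774.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.
- [JL09] I. Johnstone, A. Lu. On consistency and sparsity for principal components analysis in high dimensions. J. Amer. Statist. Assoc. 104, 2009.
- [KKK19] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS 2019.
- [LL18] Y. Li, Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT 2018.
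- [LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
- [MLR27] Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [RY20] P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA 2020.
- [SBRJ19] A. Suggala, K. Bhatia, P. Ravikumar, P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. COLT 2019.
- [SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT 2017.
- [TJSO14] E. Tsakonas, J. Jaldén, N. Sidiropoulos, B. Ottersten. Convergence of the Huber regression M-estimate in the presence of dense outliers. IEEE Signal Process. Lett. 21, 2014.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
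- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Concentration inequalities

**Fact A.1 ([Hoe63]).** An average of $n$ independent random variables, each taking values in an interval of length $B$, deviates from its mean by more than $s$ with probability at most $2e^{-2ns^2/B^2}$. The same bound holds for sampling without replacement from a finite population.

**Fact A.2 (Bernstein's inequality and a net argument, [Ver18, Sections 2.8 and 4.4]).** Let $A_1,\dots,A_n$ be independent random symmetric $d\times d$ matrices. Suppose $|u^{\mathsf T}A_iu|\le1+\langle u,x_i\rangle^2$ for all unit vectors $u$, where each $x_i$ is standard Gaussian. Let $E=\frac1n\sum_i(A_i-\mathbb EA_i)$. There is an absolute constant $c>0$ such that for $0<s\le1$ and every fixed unit vector $u$,
$$\mathbb P\big(|u^{\mathsf T}Eu|>s\big)\le2e^{-cns^2},\qquad\mathbb P\big(\|E\|>2s\big)\le2\cdot9^d\,e^{-cns^2}.$$

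**Fact A.3 (Matrix Gaussian series, [Tro12, Theorem 1.5]).** Let $B_1,\dots,B_m$ be fixed $d_1\times d_2$ matrices such that $\|\sum_aB_aB_a^{\mathsf T}\|$ and $\|\sum_aB_a^{\mathsf T}B_a\|$ are at most $V$. If $\gamma_1,\dots,\gamma_m$ are independent standard Gaussians, then for all $s\ge0$,
$$\mathbb P\Big(\Big\|\sum_a\gamma_aB_a\Big\|\ge s\Big)\le(d_1+d_2)\,e^{-s^2/2V}.$$
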